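# A short proof of the convergence of the marked-bin estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set $S\subset\mathbb R^d$ can be estimated by the union of the grid bins that receive a point of a random sample from $S$. The main theorem of Baíllo and Cuevas on this estimator gives its strong consistency in measure, a general rate of convergence, and a rate for digital images. We derive all three statements from one union bound, with no use of density estimation, concentration inequalities or Vapnik-Chervonenkis theory. The general rate is obtained almost surely and without a bounded density, and digital images are eventually recovered exactly. The same bound gives a corrected form of their result on boundaries.

**Keywords:** Set estimation; marked bins; missing mass; rates of convergence.

**AMS Classification:** 62G05 (62G20, 62H35)

## 1 Introduction

Suppose that points $X_1,\dots,X_n$ are drawn from a distribution $F$ whose compact support $S\subset\mathbb R^d$ is unknown. One way to reconstruct $S$ is to lay a grid over the sample and keep the occupied bins. This estimator is a relative of the union of balls of Devroye and Wise (1980). It was studied by Ray Chaudhuri, Chaudhuri and Parui (1997) and Ray Chaudhuri *et al.* (1999, 2004).

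Baíllo and Cuevas (2006), henceforth BC, call it the *H-shape*. Their main result, Theorem 1, has three parts, each with its own method. Consistency is deduced from the strong $L^1$ consistency of histograms, the general rate from a calculation of expected errors, and the digital case from the Vapnik-Chervonenkis (VC) inequality. The literature on the missing mass offers another route to consistency. One can bound the expected mass of the empty bins (Berend and Kontorovich 2012) and apply the concentration inequality of McAllester and Ortiz (2003), whose proof was simplified by Berend and Kontorovich (2013). This route also rests on a substantial auxiliary theorem.

The present proof uses only the fact that a fixed set of probability $p$ is missed by the sample with probability $(1-p)^n$. Summing this over a finite family is the "Occam's razor" argument of Blumer *et al.* (1987). Our families are also familiar. Unions of bins are counted in histogram theory (Lugosi and Nobel 1996) and in BC's VC argument, and BC estimate the probability of an empty interior bin in their rate calculation. Our contribution is to observe that this one bound proves the whole theorem. The estimator depends only on which bins are empty, so empirical frequencies never have to be compared with probabilities.

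The proof is in Section 2.2. Section 2.3, which is not needed for it, treats BC's Theorem 2 on boundaries. Section 3 has some final comments. The numbering of BC's results, and our remarks on their wording, refer to the preprint version of that paper.

## 2 Estimation of a Binary Image. Empty Bins

Let $X_1,X_2,\dots$ be i.i.d. with distribution $F$, density $f$ and compact support $S\subseteq[0,1]^d$. We discard the null event that some $X_i$ lies outside $S$. A *bin* of width $h=h_n$ is a cube $\prod_{i=1}^d[k_ih,(k_i+1)h)$ with $k_i\in\mathbb Z$. The family $\mathcal P_n$ of bins meeting $[0,1]^d$ has $N_n\le(1+1/h)^d$ members. Call a set *marked* if it contains one of $X_1,\dots,X_n$. The estimator is

$$S_n=\bigcup\{A\in\mathcal P_n: A\text{ is marked}\}.$$

Its error is $d_\mu(S_n,S)=\mu(S_n\Delta S)$, where $\mu$ is a $\sigma$-finite Borel measure whose restriction to $S$ is absolutely continuous with respect to $F$.

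Balls $B(x,\epsilon)$ are closed, $B(S,\epsilon)=\bigcup_{x\in S}B(x,\epsilon)$, and $w_d$ is the volume of the unit ball. We write $d_H$ for the Hausdorff distance and $B_n$ for the union of the bins meeting $\partial S$. "Eventually" means "with probability one, for all sufficiently large $n$".

### 2.1 Conditions on the set and the measures

We keep BC's labels. The following conditions enter the rate in measure, with a common $\gamma\ge0$.

**(B1)** Only $O(h^{-(d-1)})$ bins of width $h$ meet $\partial S$.

**(P$_f$)** For some $m>0$, $F(B(x,\epsilon))\ge m\epsilon^{d+\gamma}$ whenever $B(x,\epsilon)\subset\operatorname{int}(S)$.

**(P$_\mu$)** For some $M,\epsilon_0>0$, $\mu(B(x,\epsilon))\le M\epsilon^{d+\gamma}$ whenever $x\in\partial S$ and $0<\epsilon<\epsilon_0$.

The next two, partial expandability and standardness, are used only in Section 2.3.

**(B2)** For some $C(S)\ge1$ and all small $\epsilon>0$, $d_H(\partial S,\partial B(S,\epsilon))\le C(S)\epsilon$.

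**(B3)** For some $\theta,\lambda>0$, $F(B(x,\epsilon))\ge\theta w_d\epsilon^d$ whenever $x\in S$ and $0<\epsilon\le\lambda$.

### 2.2 Consistency and rates of convergence

Let $\mathcal C$ be a non-random finite family of Borel sets, each of $F$-measure at least $p$. By independence and the union bound,

$$P\{\text{some member of }\mathcal C\text{ is unmarked}\}\le\#\mathcal C\,(1-p)^n\le\#\mathcal C\,e^{-np}.\tag{1}$$

Let $\mathcal C$ and $p$ depend on $n$. If the right-hand side is summable, the Borel-Cantelli lemma shows that eventually every member of $\mathcal C$ is marked.

**Theorem 1:**

a) *Let $\mu$ be finite on some neighbourhood of $S$. If $h\to0$ and $nh^d\to\infty$, then $d_\mu(S_n,S)\to0$ a.s.*

b) *Assume (B1), (P$_f$) and (P$_\mu$), and let $h=n^{-\delta}$ with $0<\delta<1/(d+\gamma)$. Then $d_\mu(S_n,S)=O(h^{\gamma+1})$ a.s.*

c) *Let $F$ be uniform on a set $S\subseteq[0,1)^d$ that is a union of bins of width $1/K$, for a positive integer $K$. Let $h=1/(c_nK)$, where the $c_n$ are positive integers and $c_n=O(n^\delta)$ for some $0\le\delta<1/d$. Then $S_n=S$ eventually. In particular, $d_{\rm Leb}(S_n,S)=O(\epsilon_n)$ a.s. for every positive sequence $\epsilon_n$.*

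In (c), as in BC, $S$ is a union of half-open pixels, which differs from the closed support by a null set.

**Proof:** a) Fix $\epsilon>0$ and apply (1) to the family of all *unions* of bins of $\mathcal P_n$ that have $F$-measure at least $\epsilon$. The bound is at most $2^{N_n}e^{-n\epsilon}$, which is summable because $N_n=o(n)$. So eventually every such union is marked. The union of the unmarked bins of $\mathcal P_n$ is not marked, so its $F$-measure is eventually less than $\epsilon$. It contains $S\setminus S_n$. Taking $\epsilon=1,1/2,1/3,\dots$ gives $F(S\setminus S_n)\to0$ a.s. On $S$ the measure $\mu$ is finite and absolutely continuous with respect to $F$, so $\mu(S\setminus S_n)\to0$ a.s.

Every marked bin meets $S$, so $S_n\setminus S\subset B(S,\sqrt d\,h)\setminus S$. The sets $B(S,r)\setminus S$ decrease to $\emptyset$ as $r\downarrow0$ and have finite $\mu$-measure for small $r$. Hence $\mu(S_n\setminus S)\to0$.

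b) Apply (1) to the bins contained in $\operatorname{int}(S)$. There are $O(n)$ of them, and each contains a ball of radius $h/3$. By (P$_f$) we can take $np=m3^{-d-\gamma}n^{1-\delta(d+\gamma)}$. The exponent of $n$ is positive, so the bound is summable and eventually all these bins are marked.

A bin that misses $\partial S$ is connected, so it lies either in $\operatorname{int}(S)$ or outside $S$. In the latter case it is unmarked. Therefore

$$S_n\Delta S\subset B_n\quad\text{eventually}.\tag{2}$$

Each bin of $B_n$ lies in a ball of radius $\sqrt d\,h$ centred on $\partial S$. By (B1) and (P$_\mu$),

$$\mu(B_n)\le O(h^{-(d-1)})\,M(\sqrt d\,h)^{d+\gamma}=O(h^{\gamma+1}).$$

c) The grid refines the pixels, so each bin is contained in $S$ or disjoint from it. Apply (1) to the bins contained in $S$. There are $O(n)$ of them, each has $F$-measure at least $h^d$, and $nh^d\ge c\,n^{1-\delta d}$ for some $c>0$. So eventually they are all marked, and then $S_n=S$. $\square$

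Let us compare this statement with BC's. In (b) they also assume that $f$ is bounded, and they obtain the rate in probability. In (c) they obtain $O_P(\epsilon_n)$ for a restricted class of sequences $\epsilon_n$. Both results are contained in ours.

In (a) we have made explicit that $\mu$ is finite near $S$. This holds for Lebesgue measure, for $F$, and for every locally finite measure. BC state only $\sigma$-finiteness, but their appeals to dominated convergence and absolute continuity require finiteness. Without it the conclusion can fail, either outside or inside $S$. Both of the following examples have $d=1$.

* Let $F$ be uniform on $[0,1/2]$, let $\mu(dx)=dx/(x-1/2)$ on $(1/2,1]$, and take $h=1/(2\lfloor\sqrt n\rfloor+1)$. The bin centred at $1/2$ has $F$-measure $h$. By (1) it is eventually marked, and then $\mu(S_n\setminus S)=\infty$.
* Let $f(x)=2x$ and $\mu(dx)=dx/x$ on $(0,1]$, and take $h=n^{-2/3}$. With probability $(1-n^{-4/3})^n\to1$ the bin $[0,h)$ is unmarked, and then $\mu(S\setminus S_n)=\infty$.

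For a general $\sigma$-finite $\mu$, applying (a) to $\mu(\cdot\cap E)$ still gives $\mu((S_n\Delta S)\cap E)\to0$ a.s. for each Borel set $E$ of finite measure.

BC also have a corollary for a data-driven width. Let $\lambda_n$ be the volume of the smallest axis-parallel box containing the sample. The grid is now random, so we apply (1) to a finer non-random one.

**Corollary:** *Assume (B1), and let $f$ be bounded away from zero on $S$. If $h=\lambda_n^{1/d}n^{-\delta}$ with $0<\delta<1/d$, then $d_{\rm Leb}(S_n,S)=O(n^{-\delta})$ a.s.*

**Proof:** For each positive integer $q$, (1) shows that eventually all bins of width $n^{-\delta}/q$ contained in $S$ are marked. Almost surely this holds for every $q$, and also $0<\lambda_2\le\lambda_n\le1$ for $n\ge2$. Fix such an outcome and choose $q\ge2\lambda_2^{-1/d}$. Then $h\ge 2n^{-\delta}/q$, so each bin of width $h$ contains a bin of width $n^{-\delta}/q$. Thus, for large $n$, all bins of width $h$ contained in $S$ are marked. This gives (2), and $\mathrm{Leb}(B_n)=O(h)=O(n^{-\delta})$ by (B1). $\square$

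### 2.3 Estimation of the boundary

Take $h_n=C(\log n/n)^{1/d}$. Under (B2) and (B3), Theorem 2 of BC asserts that eventually

$$d_H(\partial S,\partial S_n)\le\sqrt d\,\max\{1+d^{-1/2},C(S)\}\,h_n,$$

provided that $\theta C^d>2/w_d$. We show that the threshold should be $1$. The covering argument is in the spirit of Cuevas and Rodríguez-Casal (2004), and the passage to a subsequence is a standard device (see Penrose 2003). The value $1$ is the one suggested by the theory of maximal spacings (Janson 1987; Aaron, Cholaquidis and Fraiman 2017). No result from these works is used.

**Theorem 2:** *Assume (B2) and (B3), and let $h_n=C(\log n/n)^{1/d}$ with $\theta C^d>1$. Then*

$$d_H(\partial S,\partial S_n)\le\sqrt d\,C(S)\,h_n\quad\text{eventually}.$$

**Proof:** We first show that eventually

(i) every bin contained in $S$ is marked, and

(ii) every point of $S$ is within $\sqrt d\,h_n$ of a sample point.

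Choose an integer $q\ge3$ with $a:=\theta C^d(1-2/q)^d>1$, and put $g_n=h_n/q$ and $\ell_n=(q-2)g_n$. Select one point $y\in S$ in each bin of width $g_n$ that meets $S$. Let $\mathcal C_n$ consist of the balls $B(y,\sqrt d\,\ell_n/2)$ and of those cubes $z+[0,\ell_n)^d$, $z\in g_n\mathbb Z^d$, that lie in $S$. This family has $O(n)$ members, each of volume at least $\ell_n^d$.

By (B3) and Lebesgue's differentiation theorem, $f\ge\theta$ a.e. on $S$. Use this for the cubes and (B3) for the balls. For large $n$, each member has $F$-measure at least $\theta\ell_n^d=a\log n/n$, so the bound (1) is $O(n^{1-a})$. It is summable along $n=k^L$, $k=2,3,\dots$, if the integer $L$ satisfies $L(a-1)>1$.

For general $n$, let $t$ be the largest $L$-th power not exceeding $n$. Eventually every member of $\mathcal C_t$ contains one of $X_1,\dots,X_t$. Since $h_n/h_t\to1$, we also have $h_n\ge(q-1)g_t=g_t+\ell_t$ for large $n$. Each bin of width $h_n$ inside $S$ then contains a cube of $\mathcal C_t$, which gives (i). Each point of $S$ is within $\sqrt d\,(g_t+\ell_t/2)\le\sqrt d\,h_n$ of the sample, which gives (ii).

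Now put $r=\sqrt d\,h_n$, and recall that a ball meeting both a set and its complement meets its boundary.

Let $x\in\partial S_n$. Then $x$ lies in the closures of a marked bin and of an unmarked bin. The first meets $S$, and the second meets $S^c$ by (i). So $B(x,r)$ meets $\partial S$.

Let $x\in\partial S$. By (ii), $B(x,C(S)r)$ meets $S_n$. By (B2), this ball also contains a point at distance exactly $r$ from $S$. That point is outside $S_n$, because two points of a half-open bin are less than $r$ apart. So $B(x,C(S)r)$ meets $\partial S_n$. $\square$

For $d=1$ and $d\ge11$ we have $w_d\le2$, so Theorem 2 contains BC's statement. For $2\le d\le10$ their condition admits values $\theta C^d<1$. The following example shows that the conclusion can then fail, however large $\lambda$ is. We leave the case $\theta C^d=1$ open.

Fix $\lambda\ge1$ and let $S=[0,1]^d$, $Q=[1/4,3/4]^d$ and $\theta=(16\lambda)^{-d}$. Let $f$ equal $\theta$ on $Q$ and a constant, necessarily at least $1$, on $S\setminus Q$. Condition (B2) holds with $C(S)=1$. To check (B3), take a ball of radius $\epsilon\le\lambda$ centred in $S$. If it lies in $S$, use $f\ge\theta$. Otherwise it contains a ball of radius $\min(\epsilon,1/8)\ge\epsilon/(8\lambda)$ that is centred in $S$ and meets $\partial S$. At least a fraction $2^{-d}$ of the volume of this ball lies in $S\setminus Q$, so its $F$-measure is at least $\theta w_d\epsilon^d$.

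Suppose that $b:=\theta C^d<1$. The number of bins inside $Q$ is of order $n/\log n$, and each has probability $p=b\log n/n$. The number $Z$ of these that are unmarked has $EZ=n^{1-b+o(1)}\to\infty$. Since $(1-2p)^n\le(1-p)^{2n}$, we have $\operatorname{Var}Z\le EZ$, and Chebyshev's inequality gives $P\{Z=0\}\to0$. So, with probability tending to one, $Q$ contains both an unmarked bin and a sample point. Then $\partial S_n$ meets $Q$, and $d_H(\partial S,\partial S_n)\ge1/4$.

## 3 Concluding Remarks

The three parts of Theorem 1 differ mainly in the family to which (1) is applied: unions of bins for consistency, and single bins for the rates. The proofs of (a) and (b) never use the density, so they also hold for singular $F$.

The argument for (a) is also quantitative. It gives, for every $F$, $h$ and $n$,

$$P\{F(S\setminus S_n)\ge\epsilon\}\le2^{N_n}e^{-n\epsilon}.$$

Hence $d_F(S_n,S)\le(N_n+2\log n)/n$ eventually, with no condition on the shape of $S$. BC's extension to gray-scale images concerns a different estimator and has not been treated here.
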